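\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Dd}{\mathscr{D}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}
\title[Maximum principles and branching]{Maximum principles for default risk and the explosion of a branching process}
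\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the first order maximum principle is sufficient in a market of finitely many assets whose only noise is a doubly stochastic Poisson default. A portfolio is admissible as soon as its terminal utility and marginal utility are in $L_2$. For excess returns between zero and a constant multiple of the default intensities, we prove that all critical points of all (possibly random) utility functions are optimal if and only if an explicit binary branching process does not explode before maturity.

For exponential utility and excess returns proportional to the intensities, there is either exactly one critical point or a continuum of them. As an application we show that, at every maturity, Cox--Ingersoll--Ross intensities give the first case and Black--Karasinski intensities the second.
\end{abstract}

\maketitle

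\section{Introduction}

A maximum principle produces candidates for an optimal control, and a second argument has to show that a candidate is optimal. For a linear state equation and a strictly concave reward one expects the second step to be a formality. We show that in a basic model of credit risk it is equivalent to the non-explosion of a branching process.

The model is the one studied by Sjursen in \cite[Section 6]{Sju14}. There are $n$ assets. Asset $z$ has excess return $\rho^z$ and becomes worthless at the first jump $\tau_z$ of a doubly stochastic Poisson process with intensity $\lambda^z$. An investor holding the amounts $u^z$ has wealth
\begin{equation}
X^u_t=\sum_{z=1}^n\int_0^{t\wedge\tau_z}u^z_s\rho^z_s\,ds+\sum_{z=1}^n\int_0^t u^z_s\,\mu(ds,z),
\label{eq:X}
\end{equation}
where $\mu$ is the martingale random field of compensated defaults, and maximizes
\begin{equation}
J(u)=\E\big[g(X^u_T)\big]\quad\text{subject to}\quad \E\big[g(X^u_T)^2+g'(X^u_T)^2\big]<\infty .
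\label{eq:J}
\end{equation}
The $L_2$-condition is what is needed to define the non-anticipating stochastic derivative $\Dd g'(X^u_T)$. The maximum principle of \cite{Sju14} then describes the critical points by
\begin{equation}
\rho^z_t\,\E\big[g'(X^u_T)\,\big|\,\Gg_t\big]+\lambda^z_t\,\Dd_{t,z}g'(X^u_T)=0\quad\text{on }\{t\le\tau_z\},\quad z=1,\dots,n.
\label{eq:critical}
\end{equation}
Under further integrability assumptions, \cite[Proposition 6.1, Corollary 6.2]{Sju14} show that at most one \emph{bounded} control is critical, and that a critical point is optimal if all controls are confined to a bounded set. Our question is: \emph{for which intensities can boundedness be dropped?}

We answer it for arbitrary positive, not necessarily Markovian, intensities, assuming that $0\le\rho^z\le C\lambda^z$ and that $\lambda$ and $\rho$ are driven by market factors which the defaults do not influence. Let a particle follow these factors and split in two at the rate
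\begin{equation}
\gamma_t=\sum_{z=1}^n\big(\lambda^z_t+2\rho^z_t\big).
\label{eq:gamma}
\end{equation}
The two children continue along conditionally independent futures of the factors and split by the same rule. Theorem \ref{thm:main} states that \textbf{\eqref{eq:critical} implies optimality for every reward $g$ if and only if almost surely only finitely many particles are born before time $T$}. Here a reward is increasing, strictly concave and $C^1$, and it may be random.

The same criterion governs a single deterministic utility function in two cases: exponential utility with constant ratios $\rho^z/\lambda^z$, and $\rho=0$ with risk aversion bounded away from zero. In these cases there is always a bounded optimal control. Without explosion it is the only critical point. With explosion there is a continuum of other critical points, whose values come arbitrarily close to the optimum and are unbounded below (Theorem \ref{thm:number}).

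\begin{remark}
It is worth seeing where the usual argument stops. If $\hat u$ is critical and $\xi=g'(X^{\hat u}_T)$, concavity gives $J(u)-J(\hat u)\le\E[\xi X_T^{u-\hat u}]$. The duality formula for $\Dd$ shows that the right side vanishes if $u-\hat u$ is bounded, but \eqref{eq:J} only restricts terminal values. For a Brownian asset nothing more could be expected, since every constant is the terminal value of a stochastic integral \cite{Dud77}. With finitely many defaults there are no such doubling strategies, and the question becomes whether certain local martingales are true martingales under \emph{every} martingale measure with a density in $L_2$.

The condition $\E\exp\int_0^T\gamma_t\,dt<\infty$ is enough for this, but it is not necessary. For Cox--Ingersoll--Ross intensities it can fail at large $T$, while the maximum principle remains sufficient for every $T$.
\end{remark}

Besides \cite{Sju14}, uniqueness within sets of bounded portfolios is proved for a related default model in \cite[Theorem 3.7]{DS13}. Optimal portfolios under default risk are constructed by BSDE methods in \cite{LQ08,JKP13} and by PDE methods in \cite{IR17}, for assets which also have a Brownian part. The last paper allows unbounded intensities, and there the supermartingale property needed for verification is part of the definition of admissibility; see also \cite{Sch03}. In general markets, a sufficient condition for a candidate martingale measure to be optimal is given in \cite{GR02}, and \cite{CK08} constructs a continuous market with a candidate that is not optimal. We know of no earlier necessary and sufficient condition on the intensities, nor of an earlier link between this question and branching.

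The relation between branching processes and the KPP equation is classical \cite{McK75}, and so is the relation between explosion and non-uniqueness \cite[pp.~200--211]{IM65}. We claim nothing new about explosion itself. The local martingales that we test are the densities of the survival measures of \cite{CGH04}. Their possible strictness in single jump filtrations is studied in \cite{HH16,Gus20}.

Sections \ref{sec:field} and \ref{sec:problem} describe the noise and the control problem, and Section \ref{sec:branching} introduces the branching equation. The main equivalence is proved in Section \ref{sec:main} and the critical points are counted in Section \ref{sec:number}. Section \ref{sec:remark} compares our critical points with the assumptions of \cite{Sju14}, and Section \ref{sec:application} treats some standard intensity models.

\section{The martingale random field of defaults}
\label{sec:field}

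Let $(\Omega,\Gg,\Prob)$ be a complete probability space and let $\FF=\{\Ff_t,\,t\in[0,T]\}$ be a filtration satisfying the usual conditions. It represents the market factors. Martingales are taken c\`adl\`ag, and localizing sequences are eventually equal to $T$ a.s. Put $\Zz=\{1,\dots,n\}$. The following is in force throughout.

\begin{assumption}
\label{ass:standing}
For $z\in\Zz$ the processes $\lambda^z\ge0$ and $\theta^z$ are $\FF$-predictable, $\lambda^z>0$ $dt\times d\Prob$-a.e., and $\Lambda^z_t:=\int_0^t\lambda^z_s\,ds$ is finite a.s. For a constant $\bar\theta$ we have
\[
\rho^z=(\theta^z-1)\lambda^z,\qquad 1\le\theta^z\le\bar\theta .
\]
\end{assumption}

With $\gamma$ as in \eqref{eq:gamma} we write
\[
\nu^z=\theta^z\lambda^z=\lambda^z+\rho^z,\qquad N_t=\sum_z\int_0^t\nu^z_s\,ds,\qquad \Gamma_t=\int_0^t\gamma_s\,ds .
\]
Let $\Pi^1,\dots,\Pi^n$ be independent standard Poisson processes, independent of $\Ff_T$, and set $H^z_t=\Pi^z(\Lambda^z_t)$. Let $\tau_z$ be the first jump time of $H^z$, with $\tau_z=\infty$ if there is no jump in $[0,T]$, and let $I^z_t=\ind_{\{t\le\tau_z\}}$. The investor observes $\GG$, the usual filtration generated by $\FF$ and $H$. We also use $\bar\GG$, the usual filtration generated by the whole of $\Ff_T$ and by $H$. The following facts are standard for this construction, see e.g.\ \cite{BR02}.
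\begin{itemize}
\item[C1)] $\E[\eta|\Gg_t]=\E[\eta|\Ff_t]$ for integrable $\Ff_T$-measurable $\eta$. Hence $\FF$-local martingales are $\GG$-local martingales.
\item[C2)] $H^z-\Lambda^z$ is a local martingale for both $\GG$ and $\bar\GG$.
\item[C3)] Given $\Ff_T$, the $\tau_z$ are independent and $\Prob(\tau_z>t|\Ff_T)=e^{-\Lambda^z_t}$. Hence a.s.\ no two defaults coincide, and a given c\`adl\`ag $\FF$-adapted process is continuous at the default times.
\end{itemize}

The martingale random field in \eqref{eq:X} is $\mu(dt,z)=I^z_t(\lambda^z_t\,dt-dH^z_t)$. The non-anticipating derivative is the adjoint of integration with respect to $\mu$, see \cite{DE10}. That is, for $\xi\in L_2$ the predictable field $\Dd\xi$ is determined by
\begin{equation}
\E\Big[\xi\sum_z\int_0^T\beta^z_t\,\mu(dt,z)\Big]=\E\Big[\sum_z\int_0^T(\Dd_{t,z}\xi)\,\beta^z_tI^z_t\lambda^z_t\,dt\Big]
\label{eq:duality}
\end{equation}
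for all predictable $\beta$ with $\E\sum_z\int_0^T(\beta^z_t)^2I^z_t\lambda^z_t\,dt<\infty$. This includes all bounded $\beta$, since
\[
\Sigma:=\sum_z\Lambda^z_{\tau_z\wedge T}
\]
is dominated by a sum of $n$ independent standard exponential variables.

Let $S_0=0$, let $S_1\le\dots\le S_n$ be the ordered default times, and write $\tau=S_1$. For $k=1,\dots,n$ put $\chi^k_t=\ind_{\{S_{k-1}<t\le S_k\}}$ and
\begin{equation}
\begin{gathered}
a^k_t=\chi^k_t\sum_zI^z_t\lambda^z_t,\qquad r^k_t=\chi^k_t\sum_zI^z_t\rho^z_t,\\
L^k_t=\ind_{\{t<S_k\}}\exp\int_0^t(a^k_s+r^k_s)\,ds .
\end{gathered}
\label{eq:L}
\end{equation}
By C2), $S_k$ has intensity $a^k$ in both $\GG$ and $\bar\GG$.

\section{Optimization problem}
\label{sec:problem}

A \emph{control} is a $\GG$-predictable $\RR^n$-valued process $u$ such that $\sum_z\int_0^T|u^z_t|I^z_t\lambda^z_t\,dt<\infty$ a.s. Two controls are identified if the processes $u^zI^z$ agree $dt\times d\Prob$-a.e. The wealth \eqref{eq:X} is the pathwise integral
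\[
X^u_t=\sum_z\int_0^tu^z_sI^z_s\,(\nu^z_s\,ds-dH^z_s).
\]
For bounded $\beta$, the process $|X^\beta|$ is at most a constant times $1+\Sigma$.

A \emph{reward} is a $\Gg_T\otimes\mathcal B(\RR)$-measurable function $g(\omega,x)$ which is continuously differentiable, increasing and strictly concave in $x\in\RR$.

\begin{definition}
A control $u$ is admissible if the $L_2$-condition in \eqref{eq:J} holds. It is optimal if it is admissible and maximizes $J$ among the admissible controls. It is a critical point if it is admissible and \eqref{eq:critical} holds $dt\times d\Prob$-a.e.
\end{definition}

We call a strictly positive $\xi\in L_2(\Gg_T)$ a \emph{state price} if $\E[\xi X^\beta_T]=0$ for all bounded controls $\beta$. By \eqref{eq:duality},
\[
\E\big[\xi X^\beta_T\big]=\E\Big[\sum_z\int_0^T\beta^z_tI^z_t\big(\rho^z_t\E[\xi|\Gg_t]+\lambda^z_t\Dd_{t,z}\xi\big)\,dt\Big].
\]
So an admissible $u$ is a critical point exactly when $g'(X^u_T)$ is a state price.

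To a state price we attach $Z_t=\E[\xi|\Gg_t]$ and $d\Q=\xi\,d\Prob/\E[\xi]$. Taking $\beta$ elementary, we see that $\int I^z(dH^z-\nu^z\,dt)$ is a $\Q$-martingale. Hence $S_k$ has $\Q$-intensity $a^k+r^k$, and $L^k$ is a $\Q$-local martingale.

\begin{definition}
A state price is regular if $L^1,\dots,L^n$ are $\Q$-martingales, or equivalently if $ZL^1,\dots,ZL^n$ are $\Prob$-martingales.
\end{definition}

The simplest state price comes from the process
\[
Z^0_t=\prod_{z:\,\tau_z\le t}\theta^z_{\tau_z}\;\exp\Big(-\sum_z\int_0^tI^z_s\rho^z_s\,ds\Big).
\]
It is the stochastic exponential of $\sum_z\int(\theta^z-1)I^z(dH^z-\lambda^z\,dt)$. It satisfies $Z^0_t\le\bar\theta^nZ^0_s$ for $s\le t$, so it is a bounded martingale.

\begin{lemma}
\label{lem:jump}
If $Z$ is a strictly positive square integrable $\GG$-martingale with
\begin{equation}
Z_{\tau_z}=\theta^z_{\tau_z}Z_{\tau_z-}\quad\text{on }\{\tau_z\le T\},\quad z\in\Zz,
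\label{eq:jump}
\end{equation}
then $Z_T$ is a state price. In particular $Z^0_T$ is a state price. Every state price bounded by a constant multiple of $Z^0_T$ is regular.
\end{lemma}

\begin{proof}
For bounded $\beta$, optional projection, \eqref{eq:jump} and C2) give
\begin{align*}
\E\Big[Z_T\int_0^T\beta^zI^z\,dH^z\Big]&=\E\Big[\int_0^TZ_{t-}\theta^z_t\beta^z_tI^z_t\,dH^z_t\Big]\\
&=\E\Big[\int_0^TZ_{t-}\beta^z_tI^z_t\nu^z_t\,dt\Big]=\E\Big[Z_T\int_0^T\beta^zI^z\nu^z\,dt\Big].
\end{align*}
This is the first claim. The process $Z^0L^k$ is the stochastic exponential of $\sum_z\int\psi^zI^z(dH^z-\lambda^z\,dt)$, where $\psi^z=-1$ on $(S_{k-1},S_k]$ and $\psi^z=\theta^z-1$ elsewhere. Thus it is a $\bar\GG$-local martingale. It is bounded by the $\bar\Gg_0$-measurable variable $\bar\theta^ne^{\Gamma_T}$, so $\E[Z^0_TL^k_T]=1$ and $Z^0L^k$ is a martingale. Finally, if a state price satisfies $\xi\le KZ^0_T$, the local martingale $ZL^k$ is dominated by the martingale $KZ^0L^k$.
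\end{proof}

\section{The branching equation}
\label{sec:branching}

All processes in this section are $\FF$-adapted. Let $F_t(x)$, $x\in[0,1]$, be progressively measurable and continuous in $x$, and let $\zeta\in\{0,1\}$. A c\`adl\`ag $[0,1]$-valued process $w$ is a \emph{solution} for $(F,\zeta)$ if $w_T=\zeta$ and $w+\int F_t(w_t)\,dt$ is a local martingale. It is a \emph{subsolution} if $w_T\le\zeta$ and this process is a local submartingale. We need the usual monotone iteration, in a form that requires no moments of $\gamma$.

\begin{lemma}
\label{lem:iteration}
Suppose that for some constant $K>0$ the function $G_t(x)=F_t(x)+K\gamma_tx$ is nondecreasing in $x$, with values in $[0,K\gamma_t]$. Define $w^0=1$ and
\begin{equation}
w^{j+1}_t=\E\Big[\zeta e^{-K(\Gamma_T-\Gamma_t)}+\int_t^Te^{-K(\Gamma_s-\Gamma_t)}G_s(w^j_s)\,ds\,\Big|\,\Ff_t\Big].
\label{eq:iteration}
\end{equation}
Then $w^j_t\downarrow w_t$ a.s.\ for each $t$, where $w$ is a solution that dominates every subsolution.
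\end{lemma}

\begin{proof}
The map in \eqref{eq:iteration} preserves order and preserves the class of $[0,1]$-valued processes. Hence $w^j$ decreases. By dominated convergence the limit is a fixed point, and the right side of \eqref{eq:iteration} provides a c\`adl\`ag version $w$. Then $e^{-K\Gamma}w+\int e^{-K\Gamma}G(w)\,dt$ is a martingale, and the product rule shows that $w$ is a solution. For a subsolution $\underline w$ the same expression is a bounded local submartingale, hence a submartingale. So $\underline w$ lies below its image under the map, and $\underline w\le w^j$ follows by induction.
\end{proof}

We call $w$ the maximal solution. Let $h$ be the maximal solution of the backward KPP equation
\begin{equation}
dh_t=-\gamma_th_t(1-h_t)\,dt+dM_t,\qquad h_T=0,
\label{eq:KPP}
\end{equation}
where $M$ stands for a local martingale. Here we can take $K=1$, and the iterates are $h^0=1$,
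\begin{equation}
h^{j+1}_t=\E\Big[\int_t^Te^{-(\Gamma_s-\Gamma_t)}\big(2h^j_s-(h^j_s)^2\big)\,d\Gamma_s\,\Big|\,\Ff_t\Big].
\label{eq:hj}
\end{equation}

\begin{definition}
The rate $\gamma$ is explosive (on $[0,T]$) if $h$ is not identically zero.
\end{definition}

Since $h$ is a nonnegative supermartingale, this means that $\E[h_0]>0$. The definition makes sense for any nonnegative predictable rate with a finite integral.

To justify the name, suppose that $\FF$ is the usual filtration of a c\`adl\`ag process $\Xi$ in a Polish space, and write $\gamma_t=\gamma(t,\Xi)$ with a non-anticipating Borel functional. Let $P_{t,\omega}$ be a jointly measurable version of the law of $\Xi$ given that it agrees with the path $\omega$ on $[0,t]$. The ancestor is born at time $0$ and has a path distributed as $\Xi$. A particle born at time $t$ to a parent with path $\omega$ draws its path from $P_{t,\omega}$. A particle with path $\omega'$ is replaced by two children at rate $\gamma(s,\omega')$, $s\le T$. The children evolve independently given their birth time and $\omega'$.

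\begin{proposition}
\label{prop:branching}
In this setting, $\E[h_0]$ is the probability that infinitely many particles are born in $[0,T]$.
\end{proposition}

\begin{proof}
Let $p_j(t,\omega)$ be the probability that a particle born at time $t$ to a parent with path $\omega$ has a descendant $j$ generations later. Then $p_0=1$, and conditioning on its path and its splitting time gives
\[
p_{j+1}(t,\omega)=\int\!\!\int_t^Te^{-\int_t^s\gamma(r,\omega')dr}\,\gamma(s,\omega')\big(1-(1-p_j(s,\omega'))^2\big)\,ds\,P_{t,\omega}(d\omega').
\]
For all but countably many $t$, the $\sigma$-algebras $\Ff_t$ and $\sigma(\Xi_s,s\le t)$ agree up to null sets. By induction and \eqref{eq:hj}, $p_j(t,\Xi)=h^j_t$ $dt\times d\Prob$-a.e. Hence the ancestor has a descendant in generation $j+1$ with probability $\E[h^{j+1}_0]$. A binary tree is infinite exactly when it reaches every generation.
\end{proof}

\section{Sufficient maximum principle}
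\label{sec:main}

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass:standing} the following are equivalent.
\begin{enumerate}
\item The rate $\gamma=\sum_z(\lambda^z+2\rho^z)$ is not explosive.
\item For every reward, every critical point is optimal.
\end{enumerate}
If these hold, every reward has at most one critical point. If they fail, there is a reward $g(x)=-\xi e^{-x}$, with $0<\xi\in L_2$, for which $u=0$ is a critical point but is not optimal.
\end{theorem}

The proof rests on three lemmas. The first reduces optimality to regularity.

\begin{lemma}
\label{lem:verification}
Let $\xi$ be a regular state price. For every control $u$ with $\E_\Q[(X^u_T)^-]<\infty$,
\begin{equation}
\E_\Q\big[X^u_T\,\big|\,\Gg_t\big]\le X^u_t,\qquad t\in[0,T].
\label{eq:super}
\end{equation}
Consequently, a critical point whose state price is regular is the unique optimal control.
\end{lemma}

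\begin{proof}
Write $X=X^u$. Let $\varphi:\RR\to\RR$ be convex, $C^1$ and Lipschitz, with $\inf\varphi>0$. Put
\[
\psi^z_t=\frac{\varphi(X_{t-}-u^z_t)}{\varphi(X_{t-})}-1>-1 .
\]
Then $|\psi^z|$ is at most a constant times $|u^z|$. Let $R^k$ be the stochastic exponential of $\sum_z\int\chi^k\psi^zI^z(dH^z-\nu^z\,dt)$. It is a positive $\Q$-local martingale, so $\E_\Q[R^k_T]\le1$. Before $S_k$ we have $R^k\le L^k$, because $\psi^z>-1$, and from $S_k$ on it is constant. Thus $R^k_t\le L^k_t+R^k_T$, and by regularity $R^k$ is a $\Q$-martingale. Since $R^k$ only moves on $(S_{k-1},S_k]$, successive conditioning shows that $R=R^1\cdots R^n$ is a $\Q$-martingale.

The ratio $\varphi(X)/R$ has no jumps, and its logarithmic derivative is
\[
\sum_zI^z\nu^z\,\frac{\varphi'(X)u^z+\varphi(X-u^z)-\varphi(X)}{\varphi(X)}\ge0 .
\]
Therefore $\varphi(X_T)\ge\varphi(X_t)R_T/R_t$, and $\E_\Q[\varphi(X_T)|\Gg_t]\ge\varphi(X_t)$. The function $(j-x)^+$ is a uniform limit of such $\varphi$, so $\E_\Q[X_T\wedge j|\Gg_t]\le X_t\wedge j$. Letting $j\to\infty$ proves \eqref{eq:super}.

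Now let $\hat u$ be critical with $\xi=g'(X_T^{\hat u})$ regular, and let $u$ be admissible. By concavity,
\[
g(X^u_T)-g(X^{\hat u}_T)\le\xi X^{u-\hat u}_T .
\]
The left side is integrable, so \eqref{eq:super} applies to $u-\hat u$ and gives $J(u)\le J(\hat u)$. If equality holds, strict concavity forces $X^{u-\hat u}_T=0$. Applying \eqref{eq:super} to $\pm(u-\hat u)$ we get $X^{u-\hat u}\equiv0$. Then $\int_0^T|u^z-\hat u^z|I^z\,dH^z=0$ for each $z$, and $u=\hat u$ by C2).
\end{proof}

The second lemma is where the branching equation enters.

\begin{lemma}
\label{lem:regular}
If $\gamma$ is not explosive, every state price is regular.
\end{lemma}

\begin{proof}
Fix a state price $\xi$ and an index $k$, and drop $k$ from the notation in \eqref{eq:L}. We first derive an estimate which holds whether or not $\gamma$ is explosive. The defect $D_t=Z_tL_t-\E[Z_TL_T|\Gg_t]$ is a local martingale with $0\le D\le ZL$ and $D_T=0$. Put
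\[
Y_t=D_t\exp\Big(-\int_0^t(a_s+r_s)\,ds\Big),\qquad\text{so that}\qquad 0\le Y_t\le Z_t\ind_{\{t<S\}} .
\]
The process $Y+\int Y(a+r)\,dt$ is a local martingale, and $\sup_tY_t\in L_2$. By localization,
\begin{equation}
Y_t=\E\Big[\int_t^TY_s(a_s+r_s)\,ds\,\Big|\,\Gg_t\Big].
\label{eq:Y}
\end{equation}
Define
\[
m_t=\bar\theta\,\E\Big[\int_t^TY_s^2(a_s+2r_s)\,ds\,\Big|\,\Gg_t\Big].
\]
This is integrable, since $a+2r\le2\bar\theta a$ and, by Doob's inequality,
\[
\E\int_0^TZ_{s-}^2a_s\,ds=\E\big[Z_{S-}^2\ind_{\{S\le T\}}\big]\le4\E[\xi^2].
\]
Moreover $\E[\int_t^T(a+r)\,ds|\Gg_t]\le\bar\theta\,\Prob(t<S\le T|\Gg_t)\le\bar\theta$. So the Cauchy--Schwarz inequality in \eqref{eq:Y} gives $Y^2\le m$.

Fix $\varepsilon>0$ and let $q=Y^2/(\varepsilon+m)$. Then $0\le q\le1$, $q_T=0$, and $q_t=0$ for $t\ge S$. The function $(y,m)\mapsto y^2/(\varepsilon+m)$ is smooth and convex for $m>-\varepsilon$. By It\^o's formula, $q$ is therefore the sum of a local martingale, a nondecreasing process and the time integral of
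\begin{align*}
-2(a+r)q+\bar\theta(a+2r)q^2&\ge-aq-(a+2r)q(1-q)\\
&\ge-aq-\gamma q(1-q).
\end{align*}
Let $e_t=\exp\int_0^t(a_s-\gamma_s)\,ds\le1$. It follows that $eq+\int e\,(2q-q^2)\,d\Gamma$ is a local martingale plus a nondecreasing process. Localizing, and using bounded and monotone convergence, we obtain
\begin{equation}
q_t\le\E\Big[\int_t^Te^{-(\Gamma_s-\Gamma_t)}(2q_s-q_s^2)\,\ind_{\{s<S\}}e^{\int_t^sa_v\,dv}\,d\Gamma_s\,\Big|\,\Gg_t\Big].
\label{eq:q}
\end{equation}

We claim that $q\le h^j$ for all $j$. This is clear for $j=0$. If it holds for $j$, we may replace $q$ by $h^j$ on the right of \eqref{eq:q}, since $2x-x^2$ increases on $[0,1]$. By C2), the process $\ind_{\{s<S\}}\exp\int_0^sa_v\,dv$ is a nonnegative $\bar\GG$-local martingale. Hence
\[
\E\Big[\ind_{\{s<S\}}e^{\int_t^sa_v\,dv}\,\Big|\,\bar\Gg_t\Big]\le1,\qquad s\ge t .
\]
The remaining factors in \eqref{eq:q} are now $\Ff_T$-measurable. Conditioning first on $\bar\Gg_t$, and then using C1) and \eqref{eq:hj}, gives $q\le h^{j+1}$. Letting $j\to\infty$ and $\varepsilon\to0$ we conclude that
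\begin{equation}
Y_t^2\le h_t\,m_t .
\label{eq:key}
\end{equation}
If $h\equiv0$, then $D\equiv0$, so $ZL$ is a martingale.
\end{proof}

For the converse we turn $h$ into a state price. By \eqref{eq:KPP},
\begin{equation}
B_t=h_t\exp\int_0^t(1-h_s)\,d\Gamma_s
\label{eq:B}
\end{equation}
is a nonnegative $\FF$-local martingale with $B_0=h_0$ and $B_T=0$. If $\gamma$ is explosive, it is not a martingale. It becomes one when it is stopped at the first default.

\begin{lemma}
\label{lem:bubble}
Let $M$ be an $\FF$-local martingale with $0\le M\le K(1+B)$ for a constant $K$. Then $M_{t\wedge\tau}Z^0_t$ is a square integrable $\GG$-martingale satisfying \eqref{eq:jump}.
\end{lemma}

\begin{proof}
By C1) and C3), $M$ is a $\GG$-local martingale with no jumps in common with the finite variation martingale $Z^0$. So $M_{t\wedge\tau}Z^0_t$ is a local martingale satisfying \eqref{eq:jump}. By domination it suffices to treat $M=B$.

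Let $\hat B_t=h_t\exp\int_0^t(1-2h_s)\,d\Gamma_s$. Then $B^2e^{-\Gamma}=h\hat B\le\hat B$, and \eqref{eq:KPP} shows that $\hat B+\int B^2e^{-\Gamma}\,d\Gamma$ is a nonnegative local martingale. Hence, for every $\FF$-stopping time $\sigma\le T$,
\begin{equation}
\E\Big[B_\sigma^2e^{-\Gamma_\sigma}+\int_0^\sigma B_s^2e^{-\Gamma_s}\,d\Gamma_s\Big]\le\E[h_0].
\label{eq:Bestimate}
\end{equation}
We have $Z^0_\sigma\le\bar\theta^n\exp(-\sum_z\int_0^{\sigma\wedge\tau}\rho^z_s\,ds)$. Given $\Ff_T$, the time $\tau$ has hazard rate $\sum_z\lambda^z\le\gamma$. Therefore
\begin{equation}
\E\big[(B_{\sigma\wedge\tau}Z^0_\sigma)^2\big]\le\bar\theta^{2n}\,\E\Big[B_\sigma^2e^{-\Gamma_\sigma}+\int_0^\sigma B_s^2e^{-\Gamma_s}\sum_z\lambda^z_s\,ds\Big]\le\bar\theta^{2n}\E[h_0].
\label{eq:L2}
\end{equation}
Take $\sigma=\inf\{t:\Gamma_t\ge j\}\wedge T$. Since $B\le e^\Gamma$, the process stopped at $\sigma$ is a bounded martingale. Its $L_2$-norm is bounded uniformly in $j$, which proves the claim.
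\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\gamma$ is not explosive, Lemmas \ref{lem:regular} and \ref{lem:verification} show that any critical point is the unique optimal control.

Suppose that $\varepsilon:=\E[h_0]>0$. Put
\[
M_t=B_t+\varepsilon\,\E\big[\exp(-e^{N_T})\,\big|\,\Ff_t\big],\qquad \xi=M_{\tau\wedge T}Z^0_T .
\]
By Lemmas \ref{lem:bubble} and \ref{lem:jump}, $\xi$ is a state price, and $\E[\xi]=\E[M_0]\ge\varepsilon$. So $u=0$ is a critical point for $g(x)=-\xi e^{-x}$, with $J(0)=-\E[\xi]$. Consider the control
\begin{equation}
\kappa^z_t=-e^{N_t}\ind_{\{t\le\tau\}},\quad z\in\Zz,\qquad\text{for which}\qquad X^\kappa_t=1-e^{N_t}\ind_{\{t<\tau\}}=1-L^1_t .
\label{eq:kappa}
\end{equation}
On $\{\tau\le T\}$ we have $\xi e^{-X^\kappa_T}=\xi/e$. On $\{\tau>T\}$ we have $\xi e^{-X^\kappa_T}=\varepsilon Z^0_T/e\le\varepsilon/e$, because $B_T=0$. Thus $\kappa$ is admissible and
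\[
J(\kappa)\ge-\frac{\E[\xi]+\varepsilon}{e}\ge-\frac2e\,\E[\xi]>J(0).\qedhere
\]
\end{proof}

When $\rho=0$, the state prices are the strictly positive elements of the kernel of $\Dd$ in $L_2(\Gg_T)$. For them the right side of \eqref{eq:duality} vanishes. The explosion probability then measures exactly how badly \eqref{eq:duality} fails for the integrand \eqref{eq:kappa}.

\begin{corollary}
If $\rho=0$, then, with the supremum taken over all state prices,
\[
\sup_\xi\ \frac{1}{\E[\xi^2]}\Big(\E\Big[\xi\sum_z\int_0^T\kappa^z_t\,\mu(dt,z)\Big]\Big)^2=\E[h_0].
\]
\end{corollary}

\begin{proof}
Take $\bar\theta=1$ and $k=1$ in the proof of Lemma \ref{lem:regular}. Then $\E[\xi X^\kappa_T]=\E[Y_0]$, and \eqref{eq:key} gives $\E[Y_0]^2\le\E[h_0]\,\E[m_0]$. Since $\tau$ has intensity $a$ under both $\Prob$ and $\Q$,
\[
\E[m_0]\le\E\int_0^TZ_{s-}^2a_s\,ds=\E\big[Z_{\tau-}^2\ind_{\{\tau\le T\}}\big]=\E\big[\xi Z_{\tau-}\ind_{\{\tau\le T\}}\big].
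\]
By the Cauchy--Schwarz inequality, the common value of the last two terms is at most $\E[\xi^2]$. This proves the upper bound. For $\xi=B_{\tau\wedge T}+\varepsilon$ we have $\E[\xi X^\kappa_T]=\E[h_0]$, and $\E[B_{\tau\wedge T}^2]\le\E[h_0]$ by \eqref{eq:L2}. Letting $\varepsilon\to0$ gives the lower bound.
\end{proof}

\section{The number of critical points}
\label{sec:number}

The reward used in the converse part of Theorem \ref{thm:main} is random and depends on the intensities. We now fix a deterministic utility function $g=U$, as in \cite[Section 6]{Sju14}. We treat two cases, and leave open the combination of a general $U$ with a general $\rho$.

\begin{assumption}
\label{ass:utility}
For some $\alpha>0$, one of the following holds.
\begin{itemize}
\item[A)] $U(x)=-e^{-\alpha x}$, and $\theta^1,\dots,\theta^n$ are constants.
\item[B)] $\rho=0$, and $U\in C^2(\RR)$ satisfies $U'>0$ and $-U''/U'\ge\alpha$.
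\end{itemize}
\end{assumption}

\begin{theorem}
\label{thm:number}
Under Assumptions \ref{ass:standing} and \ref{ass:utility} there is a unique optimal control $u^*$. It is bounded and it is a critical point.
\begin{enumerate}
\item If $\gamma$ is not explosive, there is no other critical point.
\item If $\gamma$ is explosive, there are pairwise distinct critical points $u^c$, $c>0$, none of them optimal, with
\[
\lim_{c\to0}J(u^c)=J(u^*),\qquad\lim_{c\to\infty}J(u^c)=-\infty .
\]
\end{enumerate}
\end{theorem}

By rescaling we take $\alpha=1$ in case A) and $U'(0)=1$ in case B). In both cases $(\log U')'\le-\alpha$. Hence $\ell:=-(U')^{-1}$ is an increasing homeomorphism of $(0,\infty)$ onto $\RR$, and
\begin{equation}
|\ell(y)|\le|\log y|/\alpha,\qquad 0\le U(\infty)-U(x)\le U'(x)/\alpha .
\label{eq:growth}
\end{equation}
In particular, $u$ is admissible as soon as $U'(X^u_T)\in L_2$. We first construct $u^*$, by a recursion over the set of surviving assets in the spirit of \cite{JKP13}.

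\begin{lemma}
\label{lem:optimal}
There are a bounded control $u^*$, an $\FF$-martingale $M^*$ with values in $(0,1]$ and a constant $K$ such that $Z^*_t=\E[U'(X^{u^*}_T)|\Gg_t]$ satisfies \eqref{eq:jump} and
\begin{equation}
Z^*_{t\wedge\tau}=M^*_{t\wedge\tau}Z^0_{t\wedge\tau},\qquad Z^*_t\le KZ^0_t,\qquad Z^*_t\le KZ^*_{t\wedge\tau}.
\label{eq:Zstar}
\end{equation}
\end{lemma}

\begin{proof}
In case B) take $u^*=0$ and $M^*=1$. In case A) put
\[
b_z=\frac1{\theta^z}\exp\Big(1-\frac1{\theta^z}\Big)\in(0,1],\qquad b=\prod_zb_z .
\]
Let $w^\emptyset=1$. For $\emptyset\ne A\subseteq\Zz$ we define $w^A$, by induction on the size of $A$, as the maximal solution for $\zeta=1$ and
\[
F^A_t(x)=-x\sum_{z\in A}\nu^z_t\log\frac{x}{b_zw^{A\setminus z}_t},\qquad F^A_t(0)=0 .
\]
At the same time we prove that
\begin{equation}
w^A\ge b_jw^{A\setminus j},\qquad j\in A .
\label{eq:order}
\end{equation}
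Suppose this has been done for all proper subsets of $A$. Then $b\le b_zw^{A\setminus z}\le1$. Hence $F^A(1)\le0$ and $\partial_xF^A\ge-(1-\log b)\gamma$, so Lemma \ref{lem:iteration} applies. In $F^A(b_jw^{A\setminus j})$ the term $z=j$ vanishes. In the other terms we use $w^{A\setminus z}\ge b_jw^{A\setminus\{j,z\}}$, and get
\[
F^A(b_jw^{A\setminus j})\ge b_jF^{A\setminus j}(w^{A\setminus j}),
\]
with $F^\emptyset=0$. So $b_jw^{A\setminus j}$ is a subsolution for $(F^A,1)$, and \eqref{eq:order} follows. Consequently $b\le w^A\le1$ and $F^A(w^A)\le0$.

Let $A_t=\{z:\tau_z>t\}$, and define the bounded control
\[
u^{*z}_t=\log\frac{\theta^zw^A_{t-}}{w^{A\setminus z}_{t-}}\quad\text{for }z\in A=A_{t-},
\]
with $u^{*z}_t=0$ for the other $z$. Put $C_t=\exp(-X^{u^*}_t)/Z^0_t$ and $\Theta_t=C_tw_t^{A_t}$. While the surviving set is $A$, the logarithmic derivative of $C$ is
\[
-\sum_{z\in A}(\nu^zu^{*z}-\rho^z)=F^A(w^A)/w^A\le0 .
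\]
When $z$ defaults, $C$ is multiplied by $w^A/w^{A\setminus z}\le1/b$. Here we used C3). It follows that $\Theta$ is continuous at the default times, and that $\Theta_t\le b^{-n-1}\Theta_s$ for $s\le t$. Moreover
\[
d\Theta_t=C_{t-}\big(dw^A_t+F^A_t(w^A_t)\,dt\big)\quad\text{on }\{A_{t-}=A\},
\]
so $\Theta$ is a $\GG$-local martingale. Thus $\Theta Z^0$ is a bounded martingale satisfying \eqref{eq:jump}. Its terminal value is $\exp(-X_T^{u^*})$, so it equals $Z^*$. Finally, up to time $\tau$ the process $\Theta$ coincides with
\[
M^*_t=w^\Zz_t\exp\int_0^t\frac{F^\Zz_s(w^\Zz_s)}{w^\Zz_s}\,ds,
\]
which is an $\FF$-martingale with values in $(0,1]$. Now \eqref{eq:Zstar} holds with $K=\bar\theta^nb^{-n-1}$.
\end{proof}

The other critical points add an amount $v$ to every position until the first default. We find $v$ by a variant of the usual dual minimization, in which the strict local martingale part of the dual variable is prescribed.

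\begin{lemma}
\label{lem:variational}
Let $\Prob^*$ be equivalent to $\Prob$ on $\Ff_T$. Let $\tilde B\ge0$ be an $(\FF,\Prob^*)$-local martingale with $\E^*[\tilde B_0]<\infty$ and $\tilde B_T=0$. Then there are an $(\FF,\Prob^*)$-martingale $\eta$ with values in $(0,1]$ and a c\`adl\`ag $\FF$-adapted process $v\ge0$ with $v_T=0$ such that
\begin{equation}
U'\Big(\int_0^tv_s\,dN_s-v_t\Big)=\tilde B_t+\eta_t,\qquad t\in[0,T].
\label{eq:v}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(y)=\int_0^y\ell(s)\,ds$, which is convex and continuous on $[0,\infty)$. Consider the random probability measure $\pi(ds)=e^{-N_s}dN_s+e^{-N_T}\delta_T(ds)$ on $[0,T]$. For $\Prob^*$-martingales $\eta$ with values in $[0,1]$, put
\[
\Phi(\eta)=\E^*\int\big(\Psi(\tilde B_s+\eta_s)-\Psi(\tilde B_s)\big)\,\pi(ds).
\]
By \eqref{eq:growth}, the integrand is bounded in absolute value by $(1+\log(1+\sup_t\tilde B_t))/\alpha$. This is integrable by the maximal inequality for supermartingales. By Doob's inequality and dominated convergence, $\Phi$ is a continuous convex function of $\eta_T$ on the weakly compact convex set $\{0\le\eta_T\le1\}\subset L_2(\Ff_T,\Prob^*)$. So it has a minimizer $\eta$. Write $y=\tilde B+\eta$.

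Let $\eta'$ be another competitor. By convexity, the difference quotients of the integrand in the direction $\eta'-\eta$ decrease to their limit. Monotone convergence gives
\begin{equation}
\E^*\int(\eta'_s-\eta_s)\,\ell(y_s)\,\pi(ds)\ge0,
\label{eq:foc}
\end{equation}
where $\ell(0)=-\infty$, $0\cdot\infty=0$, and the integrand is integrable. Take $\eta'=1$, and note that $1-\eta_s\ge1/2$ where $y_s\le1/2$. Together with \eqref{eq:growth} this shows that $\E^*\int|\ell(y_s)|\,\pi(ds)<\infty$. Since $\pi$ has an atom at $T$, we get $\eta_T>0$ a.s. Hence $\eta$ and $y$ are bounded away from zero on almost every path.

Define
\[
x_t=e^{N_t}\int_0^t\ell(y_s)e^{-N_s}\,dN_s,\qquad v_t=x_t+\ell(y_t).
\]
Then $dx=v\,dN$ and $U'(x-v)=y$, which is \eqref{eq:v}. Also $\int\ell(y_s)\,\pi(ds)=e^{-N_T}v_T$. By optional projection, \eqref{eq:foc} becomes
\[
\E^*\big[(\eta'_T-\eta_T)e^{-N_T}v_T\big]\ge0 .
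\]
For $\eta'_T=\ind_{\{v_T<0\}}$ the integrand is nonpositive, so it vanishes. Thus $v_T\le0$, and $y_T=1$ where $v_T<0$. Where $v_T=0$ we have $y_T=U'(x_T)$. In both cases $y_T\ge\phi_T$, where
\[
\phi_t:=\min\{1,U'(x_t)\}=U'(x_t^+).
\]

It remains to prove $v\ge0$, which also gives $v_T=0$. Fix $t$ and let $\sigma=\inf\{s\ge t:y_s\ge\phi_s\}\le T$. On $[t,\sigma)$ we have $U'(x-v)<U'(x)$, so $v<0$. Hence $x$ decreases there, and $\phi$ does not decrease. By right-continuity $y_\sigma\ge\phi_\sigma\ge\phi_t$. Since $y$ is a $\Prob^*$-supermartingale, $y_t\ge\phi_t$. This means that $v\ge-x^-$. So $d(x^-)\le x^-\,dN$, and Gronwall's lemma gives $x^-=0$. Therefore $v\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
By Lemmas \ref{lem:optimal} and \ref{lem:jump}, $u^*$ is a critical point with a regular state price. By Lemma \ref{lem:verification} it is the unique optimal control. Statement (i) follows from Theorem \ref{thm:main}.

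Suppose that $\gamma$ is explosive and let $c>0$. Apply Lemma \ref{lem:variational} with $d\Prob^*=M^*_T\,d\Prob/\E[M^*_T]$ and $\tilde B=cB/M^*$. Write $y=\tilde B+\eta$ and set
\[
u^{c,z}_t=u^{*z}_t+v_{t-}\ind_{\{t\le\tau\}},\qquad z\in\Zz .
\]
Since $v$ is continuous at $\tau$ and $v_T=0$,
\[
X^{u^c}_T=X^{u^*}_T+\int_0^{\tau\wedge T}v_s\,dN_s-v_{\tau\wedge T}.
\]
In case A) the function $U'$ is multiplicative, and in case B) we have $X^{u^*}=0$. In both cases \eqref{eq:v} yields
\begin{equation}
U'(X^{u^c}_T)=Z_T,\qquad\text{where}\quad Z_t:=Z^*_t\,y_{t\wedge\tau}.
\label{eq:marginal}
\end{equation}
The process $M=M^*y=cB+M^*\eta$ is a strictly positive $(\FF,\Prob)$-local martingale with $M\le1+cB$. By \eqref{eq:Zstar},
\begin{equation}
Z_t=M_{t\wedge\tau}Z^0_{t\wedge\tau}\cdot\frac{Z^*_t}{Z^*_{t\wedge\tau}} .
\label{eq:factors}
\end{equation}
The first factor is a square integrable martingale stopped at $\tau$, by Lemma \ref{lem:bubble}. The second is a bounded martingale equal to $1$ up to $\tau$. So $Z$ is a strictly positive square integrable martingale. It satisfies \eqref{eq:jump}, because $Z^*$ does and $y$ is continuous at the default times. By Lemma \ref{lem:jump}, $u^c$ is a critical point.

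Since $\Prob(\tau>T|\Ff_T)>0$, the control $u^c$ determines $v$. By \eqref{eq:v} it then determines $y$, and hence $cB_t/M^*_t=y_t-\E^*[y_T|\Ff_t]$. As $B\not\equiv0$, the $u^c$ are pairwise distinct. They also differ from $u^*$, since $v=0$ would give $y=1$. So none of them is optimal.

Finally let $\Upsilon=Z^*_TB_{\tau\wedge T}/M^*_{\tau\wedge T}$. This variable is in $L_2$, and it is not a.s.\ zero by Lemma \ref{lem:bubble}. By \eqref{eq:marginal},
\[
c\Upsilon\le U'(X^{u^c}_T)\le Z^*_T+c\Upsilon .
\]
The function $U\circ(U')^{-1}$ is continuous, decreasing and bounded above. It tends to $-\infty$ at infinity, at most linearly by \eqref{eq:growth}. The two limits now follow from dominated and monotone convergence and from $J(u^c)\le J(u^*)$.
\end{proof}

\section{A remark on the additional critical points}
\label{sec:remark}

One might suspect that the controls $u^c$ simply throw money away, or that they satisfy \eqref{eq:critical} only in a formal sense. Neither is the case.

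Let $\Q^*$ be the measure attached to the bounded, regular state price $Z^*_T$. By \eqref{eq:growth}, $(X^{u^c}_T)^-\le U'(X_T^{u^c})/\alpha$, which is $\Q^*$-integrable. Applying \eqref{eq:super} first to $u^c$ and then to $-u^c$, we see that $X^{u^c}$ is a true $\Q^*$-martingale. Moreover, concavity and the state price property give
\[
J(u^c+\beta)\le J(u^c)\quad\text{for every bounded control }\beta .
\]
So every $u^c$ is a local maximum in the sense of \cite[Section 4]{Sju14}.

In \cite[Assumption 4.2]{Sju14} it is also required that small bounded perturbations remain admissible and satisfy a uniform integrability condition. In case A), since $|X^\beta|\le K(1+\Sigma)$, all the requirements of that assumption follow from
\begin{equation}
\E\big[U'(X^{u^c}_T)^2e^{\delta\Sigma}\big]<\infty\quad\text{for some }\delta>0 .
\label{eq:room}
\end{equation}

\begin{proposition}
\label{prop:room}
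In the setting of Theorem \ref{thm:number}, suppose that $(1-\varepsilon)\gamma$ is explosive for some $\varepsilon\in(0,1)$. Then the $u^c$ can be chosen to satisfy \eqref{eq:room}.
\end{proposition}

\begin{proof}
Define $h$ and $B$ with the rate $(1-\varepsilon)\gamma$. Then \eqref{eq:Bestimate} holds with $(1-\varepsilon)\Gamma$ in place of $\Gamma$. This implies the original estimate up to a factor $1/(1-\varepsilon)$, so Lemma \ref{lem:bubble} and the construction of $u^c$ are unchanged. The computation \eqref{eq:L2} now gives in addition
\[
\E\big[(B_{\tau\wedge T}Z^0_{\tau\wedge T})^2e^{\varepsilon\Gamma_{\tau\wedge T}}\big]<\infty .
\]
By \eqref{eq:factors}, $U'(X^{u^c}_T)$ is at most a constant times $1+B_{\tau\wedge T}Z^0_{\tau\wedge T}$. Also $\Sigma\le\Gamma_{\tau\wedge T}+\Sigma'$, where $\Sigma'=\sum_z\int_{\tau\wedge T}^TI^z_s\lambda^z_s\,ds$. For every $\GG$-stopping time $\sigma\le T$ we have $\E[\sum_z\int_\sigma^TI^z\lambda^z\,ds|\Gg_\sigma]\le n$. Expanding the exponential, as in Khas'minskii's lemma, gives $\E[e^{\delta\Sigma'}|\Gg_{\tau\wedge T}]\le(1-n\delta)^{-1}$ for $\delta<1/n$. Hence \eqref{eq:room} holds for $\delta<\min\{\varepsilon,1/n\}$.
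\end{proof}

\section{Application to diffusion intensities}
\label{sec:application}

Branching Brownian motion with rate $|x|^p$ explodes if and only if $p>2$. For $p=2$ the population stays finite although its mean blows up in finite time, see \cite[pp.~200--211]{IM65} and \cite{BBHH10}. A square root diffusion resembles the square of a Brownian motion, so it should lie just on the non-explosive side. The following barrier argument adapts these classical facts to our setting.

\begin{lemma}
\label{lem:test}
Let $f:\RR\to(0,\infty)$ be continuous and nondecreasing. Let $V$ be a continuous $\FF$-semimartingale with $V_0$ constant, $dV_t=b_t\,dt+dM_t$ and $d\langle M\rangle_t=s_t^2\,dt$.
\begin{enumerate}
\item Suppose that $\int^\infty dv/f(v)=\infty$, $\gamma\le f(V)$ and $b+s^2/2\le f(V)$. Then $\gamma$ is not explosive.
\item Suppose that $\int^\infty dv/f(v)<\infty$, and that $f(V)\le s^2\le\gamma$ and $b\ge-s^2/4$ on $\{V\ge v_0\}$ for some $v_0$. If $V_t$ is not essentially bounded above for some $t<T$, then $\gamma$ is explosive.
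\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R$ solve $R'=2f(R)$ with $R_0>V_0$. It is finite on $[0,T]$. Put $\sigma=\inf\{t:V_t\ge R_t\}\wedge T$. By \eqref{eq:KPP}, $he^\Gamma$ is a local submartingale, and it is bounded on $[0,\sigma]$. On $\{\sigma<T\}$ we have $V_\sigma=R_\sigma\ge R_0+\Gamma_\sigma+\int_0^\sigma f(V_t)\,dt$. Since $h_T=0$ and $\exp(V-\int f(V)\,dt)$ is a supermartingale,
\[
\E[h_0]\le\E\big[e^{\Gamma_\sigma}\ind_{\{\sigma<T\}}\big]\le e^{-R_0}\,\E\Big[\exp\Big(V_\sigma-\int_0^\sigma f(V_t)\,dt\Big)\Big]\le e^{V_0-R_0}.
\]
Let $R_0\to\infty$.

(ii) On an interval $[t_0,T)$ define $R$ by $\int_{R_t}^\infty dv/f(v)=(T-t)/4$, where $t_0$ is so close to $T$ that $R_{t_0}\ge v_0$. Put $R_t=R_{t_0}$ for $t<t_0$. Then $0\le R'\le f(R)/4$, and $R_t\to\infty$ as $t\to T$. Let $\psi(x)=(1-\cos x)/4$ on $[0,\pi]$, extended by $0$ to the left and by $1/2$ to the right. Then $\psi'\ge0$ is Lipschitz, and $\psi''-\psi'+\psi\ge0$ a.e.

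The process $w_t=\psi(V_t-R_t)$ vanishes near $T$ on every path, and we set $w_T=0$. Where $V>R$ we have $b-R'\ge-s^2/2$, so the drift of $w$ is at least
\[
\tfrac12s^2(\psi''-\psi')\ge-\tfrac12s^2w\ge-\gamma w(1-w).
\]
Elsewhere both $w$ and its drift vanish a.e. So $w$ is a subsolution of \eqref{eq:KPP}. It is not identically zero, and $h\ge w$.
\end{proof}

Consider the following two models for an intensity. In both, $\lambda_0,k,\bar\lambda,\sigma$ are positive constants and $W$ is an $\FF$-Brownian motion:
\begin{align}
d\lambda_t&=k(\bar\lambda-\lambda_t)\,dt+\sigma\lambda_t^{p}\,dW_t,\qquad \tfrac12\le p\le1,\label{eq:CEV}\\
d\log\lambda_t&=k(\log\bar\lambda-\log\lambda_t)\,dt+\sigma\,dW_t .\label{eq:BK}
\end{align}
Equation \eqref{eq:CEV} with the power $p=1/2$ is the Cox--Ingersoll--Ross model, and \eqref{eq:BK} is the Black--Karasinski model. Different assets may have different parameters and correlated Brownian motions.

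\begin{corollary}
Let Assumption \ref{ass:standing} hold and let $T>0$ be arbitrary.
\begin{enumerate}
\item If every intensity follows \eqref{eq:CEV} with $p=1/2$, then every reward has at most one critical point, and a critical point is optimal.
\item If some intensity follows \eqref{eq:CEV} with $p>1/2$, or follows \eqref{eq:BK}, then some reward has a critical point that is not optimal. Under Assumption \ref{ass:utility}, the utility $U$ itself has a continuum of such critical points, and they can be chosen to satisfy \eqref{eq:room}.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Lemma \ref{lem:test}(i) with $V=\sum_z\lambda^z$ and $f(v)=K(1+v^+)$, where $K$ is large. Then use Theorem \ref{thm:main}.

For (ii), let $\lambda$ be the intensity in question and let $\epsilon\in(0,1]$. Put $p=1$ in the case \eqref{eq:BK}, and set
\[
V=\frac{\sqrt\epsilon\,\lambda^{3/2-p}}{\sigma(3/2-p)} .
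\]
By It\^o's formula, $s^2=\epsilon\lambda\le\epsilon\gamma$ and $b=o(\lambda)$ as $\lambda\to\infty$. Also $s^2$ is a constant multiple of $V^{2/(3-2p)}$, and this exponent exceeds $1$. For $t>0$ the law of $\lambda_t$ has unbounded support. So Lemma \ref{lem:test}(ii) shows that $\epsilon\gamma$ is explosive. We conclude by Theorems \ref{thm:main} and \ref{thm:number} and Proposition \ref{prop:room}.
\end{proof}

In the Cox--Ingersoll--Ross model with $2\sigma^2>k^2$, the moment $\E\exp\int_0^T\lambda_t\,dt$ is infinite for all large $T$, see e.g.\ \cite{AP07}. Part (i) therefore covers maturities at which $\E[e^{\Gamma_T}]=\infty$, while by part (ii) an arbitrarily small increase of the power $p$ destroys sufficiency at every maturity.

\begin{thebibliography}{BBHH10}

\bibitem[AP07]{AP07}
L.~Andersen and V.~Piterbarg.
Moment explosions in stochastic volatility models.
\emph{Finance Stoch.}, 11:29--50, 2007.

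\bibitem[BBHH10]{BBHH10}
J.~Berestycki, \'E.~Brunet, J.~W. Harris, and S.~C. Harris.
The almost-sure population growth rate in branching Brownian motion with a quadratic breeding potential.
\emph{Statist. Probab. Lett.}, 80, 2010. arXiv:0912.1360.

\bibitem[BR02]{BR02}
T.~R. Bielecki and M.~Rutkowski.
\emph{Credit Risk: Modeling, Valuation and Hedging}.
Springer, 2002.

\bibitem[CGH04]{CGH04}
P.~Collin-Dufresne, R.~Goldstein, and J.~Hugonnier.
A general formula for valuing defaultable securities.
\emph{Econometrica}, 72:1377--1407, 2004.

\bibitem[\v{C}K08]{CK08}
A.~\v{C}ern\'y and J.~Kallsen.
A counterexample concerning the variance-optimal martingale measure.
\emph{Math. Finance}, 18:305--316, 2008.

\bibitem[DE10]{DE10}
G.~Di~Nunno and I.~B. Eide.
Minimal-variance hedging in large financial markets: random fields approach.
\emph{Stoch. Anal. Appl.}, 28:54--85, 2010.

\bibitem[DS13]{DS13}
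G.~Di~Nunno and S.~Sjursen.
Information and optimal investment in defaultable assets.
arXiv:1312.6032, 2013.

\bibitem[Dud77]{Dud77}
R.~M. Dudley.
Wiener functionals as It\^o integrals.
\emph{Ann. Probab.}, 5:140--141, 1977.

\bibitem[GR02]{GR02}
P.~Grandits and T.~Rheinl\"ander.
On the minimal entropy martingale measure.
\emph{Ann. Probab.}, 30:1003--1038, 2002.

\bibitem[Gus20]{Gus20}
A.~A. Gushchin.
Single jump filtrations and local martingales.
arXiv:2006.14816, 2020.

\bibitem[HH16]{HH16}
M.~Herdegen and S.~Herrmann.
Single jump processes and strict local martingales.
\emph{Stochastic Process. Appl.}, 126, 2016. arXiv:1510.03192.

\bibitem[IM65]{IM65}
K.~It\^o and H.~P. McKean.
\emph{Diffusion Processes and their Sample Paths}.
Grundlehren der mathematischen Wissenschaften 125, 1965.

\bibitem[IR17]{IR17}
T.~Ishikawa and S.~Robertson.
Optimal investment and pricing in the presence of defaults.
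arXiv:1703.00062, 2017.

\bibitem[JKP13]{JKP13}
Y.~Jiao, I.~Kharroubi, and H.~Pham.
Optimal investment under multiple defaults risk: a BSDE-decomposition approach.
\emph{Ann. Appl. Probab.}, 23, 2013. arXiv:1102.5678.

\bibitem[LQ08]{LQ08}
T.~Lim and M.-C. Quenez.
Utility maximization in incomplete markets with default.
arXiv:0811.4715, 2008.

\bibitem[McK75]{McK75}
H.~P. McKean.
Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov.
\emph{Comm. Pure Appl. Math.}, 28:323--331, 1975.

\bibitem[Sch03]{Sch03}
W.~Schachermayer.
A super-martingale property of the optimal portfolio process.
\emph{Finance Stoch.}, 7:433--456, 2003.

\bibitem[Sju14]{Sju14}
S.~Sjursen.
Maximum principles for non-Markovian semi-martingales with jumps and more.
arXiv preprint, December 2014.

\end{thebibliography}

\end{document}
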